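# Unbiased Voters, Biased Vote: Power Reversal in Random Projection Tests for Equality of Means

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bayes factor test of Zoh *et al.* (2018) compares two $p$-variate Gaussian means from $n$ observations. It draws $N$ random projections and rejects when at least $k$ of the projected Bayes factors exceed a threshold. Each projection alone gives an unbiased test. We ask whether, with the covariance held fixed, a true difference between the means can make the vote *less* likely to reject. For uniformly distributed projections of dimension $m\le\min(n-3,p-2)$ and any nontrivial threshold, we prove that this can happen if and only if $k\ge2$. It happens near every covariance matrix of rank $m+1$, for suitably small differences in almost every direction. For fixed $m$ and large balanced samples, with many projections and permutations, permutation calibration does not remove the effect, and the permutation test based on the average p-value suffers from it at small levels. Averaging the Bayes factors gives a conservative test whose power is monotone under an explicit bound on $N$.

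**Some Key Words:** Bayes factor; Permutation test; Random projection; Solid angle; Unbiased test.

## 1 Introduction

Hotelling's test is unavailable when the variables outnumber the observations, but it can be applied to a low dimensional projection of the data. Since the result depends on the projection drawn, the tests in use combine many projections. Lopes *et al.* (2011) and Thulin (2014) average the projected statistics. Srivastava *et al.* (2016) average the p-values, in a procedure called RAPTT, and Ouyang *et al.* (2026) use a Cauchy combination. Zoh *et al.* (2018) hold a vote, counting the projected Bayes factors that exceed an evidence threshold.

Recent work has concentrated on calibration. Srivastava (2026) showed that the null distribution of the average p-value can depend on the covariance matrix, contrary to an earlier claim. He proposed a permutation version, P-RAPTT, and proved that it controls the level and is consistent under a condition on the projected signal.

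Less is known about power at a given alternative. Srivastava *et al.* (2016, Theorem 1(c)) and Zoh *et al.* (2018, Theorem 2(b)) prove that a single projection gives an unbiased test. The abstract of the latter paper describes its test as unbiased, but the proof does not cover the ensemble. The classical route to such a result uses convexity of the acceptance region (Anderson, 1955; Das Gupta *et al.*, 1964), and the acceptance region of a vote need not be convex. We know of no earlier treatment of the question for the vote or for P-RAPTT.

Say that a test has a *power reversal* if, for some covariance matrix, it rejects less often under an alternative than under the null hypothesis. A reversal implies bias in the usual sense. It cannot be blamed on calibration at the wrong covariance matrix, because both probabilities are computed at the same one.

We determine exactly which voting quotas have a reversal, at every finite sample size, for uniform projections of dimension $m\le\min(n-3,p-2)$. There are alternatives under which the expected number of votes rises while the probability of at least $k$ votes falls for every $k\ge2$ at once. The reason is geometric. Near a covariance matrix of rank $m+1$, the chance that a projection withholds its vote is proportional to the solid angle of an ellipsoid. A difference in means acts on this angle as a spherical smoothing, and solid angles are subharmonic.

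Section 2 develops this representation. Section 3 treats fixed quotas, permutation calibration and averaged Bayes factors. Section 4 evaluates some of the bounds, and Section 5 discusses their scope. Proofs are in the Appendix.

## 2 Bayes factors and solid angles

Consider independent samples of sizes $n_1$ and $n_2$ from $N_p(\mu_1,\Sigma)$ and $N_p(\mu_2,\Sigma)$, with $\Sigma$ positive definite. Put $n=n_1+n_2$, $n_0=n_1n_2/n$ and $\delta=\mu_2-\mu_1$. The difference of sample means $D\sim N_p(\delta,\Sigma/n_0)$ is independent of the pooled covariance $S$, and $(n-2)S\sim W_p(n-2,\Sigma)$. Throughout,
$$1\le m\le n-3,\qquad p\ge m+2 .$$

For a $p\times m$ matrix $R$ of full rank, let
$$t(R)=n_0D^{\mathrm T}R\{(n-2)R^{\mathrm T}SR\}^{-1}R^{\mathrm T}D .$$
This depends on $R$ only through its column space. With prior parameter $\eta>0$, the projected Bayes factor of Zoh *et al.* (2018) is $b\{t(R)\}$, where
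$$b(t)=(1+\eta)^{(n-m-1)/2}\left(\frac{1+t}{1+\eta+t}\right)^{(n-1)/2}.\tag{1}$$
Since $b$ is strictly increasing, exceeding a nontrivial evidence threshold is equivalent to $t(R)>c$ for some $c\in(0,\infty)$.

### 2.1 The vote

Let $R_1,\dots,R_N$ be independent and identically distributed, and independent of the data. The vote count and the rejection probability of quota $k$ are
$$W=\sum_{i=1}^N\mathbf 1\{t(R_i)>c\},\qquad \pi_k(\delta,\Sigma)=P_{\delta,\Sigma}(W\ge k).$$

We consider both projection laws used by Zoh *et al.* (2018). A *Haar* projection has the column space of a $p\times m$ standard normal matrix. A *sparse* projection divides the coordinates at random into $m$ blocks whose sizes differ by at most one. Its $j$th column has independent standard normal entries on block $j$ and zeros elsewhere, and is then normalized.

### 2.2 Factor covariance matrices

Let $\ell\in\{m,m+1\}$. Let $U$ be a $p\times\ell$ matrix with orthonormal columns, $u$ a unit vector orthogonal to them, and $\Psi$ an $\ell\times\ell$ positive definite matrix. For $\theta\in\mathbb R^\ell$ and $h\ge0$, consider
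$$\Sigma_\epsilon=U\Psi U^{\mathrm T}+\epsilon^2I_p,\qquad \sqrt{n_0}\,\delta=U\theta+hu.\tag{2}$$
Write $C=\zeta/\chi_{\ell-m+1}$, where $\zeta\sim N_\ell(0,I)$ is independent of the chi variable in the denominator.

**Lemma 1.** *For Haar projections under (2), as $\epsilon\to0$, the statistics $t(R_1),\dots,t(R_N)$ converge jointly in distribution to*
$$(x+hC_i)^{\mathrm T}O_i(O_i^{\mathrm T}AO_i)^{-1}O_i^{\mathrm T}(x+hC_i),\qquad i=1,\dots,N.$$
*Here $x\sim N_\ell(\theta,\Psi)$, $A\sim W_\ell(n-2,\Psi)$, the $C_i$ are copies of $C$, and the $O_i$ are uniform $\ell\times m$ matrices with orthonormal columns. All are independent.*

Appendix A contains the proof. The part of the signal outside the factor space thus reaches the voters as independent heavy-tailed noise.

Now take $\ell=m+1$, and let $y$ span the kernel of $O^{\mathrm T}$. Then
$$x^{\mathrm T}O(O^{\mathrm T}AO)^{-1}O^{\mathrm T}x=\min_{s\in\mathbb R}\,(x+sy)^{\mathrm T}A^{-1}(x+sy).$$
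This exceeds $c$ exactly when the line $x+\mathbb Ry$ misses the ellipsoid $\mathcal K=\{z:\|z\|_{\mathcal K}\le1\}$, where $\|z\|_{\mathcal K}^2=z^{\mathrm T}A^{-1}z/c$. For fixed $\mathcal K$ and a uniform direction $y$, define
$$V(x)=P(x+\mathbb Ry\text{ misses }\mathcal K),\qquad V_h(x)=E\,V(x+hC).\tag{3}$$
Given $x$ and $A$, the limiting vote count is binomial with parameters $N$ and $V_h(x)$.

Let $\sigma$ denote surface measure and $\omega$ the area of the unit sphere in $\mathbb R^\ell$. Let $H_z$ be the hyperplane tangent to $\mathcal K$ at $z$, let $d(x)$ be the Euclidean distance from $x$ to $\mathcal K$, and let $\rho$ be the largest semi-axis of $\mathcal K$.

**Lemma 2.** *For every nondegenerate centered ellipsoid $\mathcal K\subset\mathbb R^\ell$, $\ell\ge2$, the following hold.*

**a.** *$V$ is continuous and vanishes on $\mathcal K$. Outside $\mathcal K$ it is smooth, less than one, and at least a positive constant times $(1-\|x\|_{\mathcal K}^{-2})^{1/2}$.*

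**b.** *$V$ is superharmonic outside $\mathcal K$. For every Borel function $f\ge0$,*
$$\int_{\mathcal K^c}f\,(-\Delta V)\,dx=\frac2\omega\int_{\partial\mathcal K}\int_{H_z}\frac{f(x)}{|x-z|^{\ell}}\,d\sigma(x)\,d\sigma(z).\tag{4}$$

**c.** *With a constant $M_\ell$ depending only on $\ell$,*
$$I(s):=\int_{d(x)\le s}V(x)^2\,dx\le M_\ell(\rho+2)^{\ell-2}s^2,\qquad 0<s\le2 .$$

Appendix B derives these facts from classical formulas of Gauss, Cauchy and Steiner. Part (b) supplies the sign of the effect. Part (c) controls the opposing effect near $\partial\mathcal K$, however ill-conditioned $A$ may be.

## 3 Power of tests based on multiple random projections

### 3.1 Fixed quotas

**Theorem 1.** *Let $1\le m\le n-3$, $p\ge m+2$, $N\ge2$ and $c>0$.*

**a.** *For either projection law and all $\delta$ and $\Sigma$, the function $h\mapsto\pi_1(h\delta,\Sigma)$ is nondecreasing on $[0,\infty)$. For Haar projections and $\Sigma$ proportional to the identity, the same holds for every quota.*

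**b.** *Let the projections be Haar. Let $\Sigma_0$ be any positive semidefinite matrix of rank $m+1$, and $v$ any vector outside its range. There is $h_0>0$ such that, for each $h\in(0,h_0)$ and all sufficiently small $\epsilon>0$, depending on $h$,*
$$\pi_k(hv,\Sigma_0+\epsilon^2I)<\pi_k(0,\Sigma_0+\epsilon^2I)\qquad\text{for all }k=2,\dots,N .$$

**c.** *Let the projections be sparse, and fix $n_1,n_2,m,N$ and $c$. For every sufficiently large $p$ there are $\delta\ne0$ and a positive definite $\Sigma$ such that $\pi_k(\delta,\Sigma)<\pi_k(0,\Sigma)$ for all $k=2,\dots,N$.*

The proof is in Appendix C. By (a) and (b), a Haar vote is free of reversals if and only if one Bayes factor can force rejection. The quotas in the applications of Zoh *et al.* (2018) all exceed 500.

One alternative serves for all $k\ge2$, so choosing among these quotas with knowledge of $\Sigma$ would not help. At that alternative each single projection has power strictly above its level, so $E(W)=\sum_k\pi_k$ increases. All of the increase goes into $\pi_1$. The two populations can also be arbitrarily well separated, since their Mahalanobis distance tends to infinity as $\epsilon\to0$.

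For quotas near $N$ the loss can be nearly complete. Take $\ell=m$ and $\theta=0$ in Lemma 1. When $h=0$ the limiting votes all agree, so every quota has the level of a single test. When $h>0$ the conditional probability of a vote is less than one. The limiting power therefore tends to zero as $N\to\infty$ with $k/N\to1$.

### 3.2 Permutation calibration

A cutoff computed from the data is not covered by Theorem 1. Suppose that the ensemble statistic is recomputed for $J$ random relabelings of the observations, using the same projections. Let $J'$ of these be at least as extreme as the observed value, and reject when $(1+J')/(J+1)\le\alpha$. For the average p-value this is P-RAPTT.

Fix $m$ and $\alpha\in(0,1)$, use Haar projections, and let $n_1=n_2\to\infty$. The dimension $p_n\ge m+2$ may grow at any rate. In (2), take $\Psi=I$, $\theta=0$ and $\epsilon=\epsilon_n>0$ with $p_n\epsilon_n^2\to0$. Define
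$$\Pi(h)=\lim_{J\to\infty}\lim_{N\to\infty}\lim_{n\to\infty}P(\text{the permutation test rejects}).$$

**Theorem 2.** *In this setting the limit exists and $\Pi(0)=\alpha$ in both of the following cases.*

**a.** *Let $\ell=m+1$, and let the statistic be $W$, each vote being a level $\alpha$ projected Hotelling test. Then $\Pi(h)<\alpha$ for all sufficiently small $h>0$.*

**b.** *Let $\ell=m$, and let the statistic be the average p-value. Put*
$$K_m=\frac{2^{m/2}\,\Gamma(m)\,\Gamma\{(m+1)/2\}}{\sqrt\pi\,\Gamma(m/2)\,\Gamma(m/2+1)},\qquad h_\alpha=\left\{\frac{K_m}{\alpha\,(m+1)^{(m+1)/2}}\right\}^{1/m}.$$
*Then*
$$\Pi(h_\alpha)\le P\left(\chi^2_m\ge mh_\alpha^2-\frac{2m^2}{m+2}\right).\tag{5}$$

See Appendix D for the proof. For fixed $m$, the bound (5) is exponentially small in $\alpha^{-2/m}$, and so is far below $\alpha$ at small levels. Whenever $\Pi(h)<\Pi(0)$, a reversal also occurs at suitable finite $J$, $N$ and $n$.

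### 3.3 Averaged Bayes factors

Reversals can be avoided while keeping the same Bayes factors. Consider the test that rejects when $N^{-1}\sum_ib\{t(R_i)\}>\gamma$, where $\gamma>1$.

**Theorem 3.** *For any full-rank projections independent of the data, this test has level at most $1/\gamma$ for every $\Sigma$. If*
$$t_*=\{(n-2)\eta-2\}/3>0\qquad\text{and}\qquad N\gamma\le b(t_*),$$
*then its power at $(h\delta,\Sigma)$ is nondecreasing in $h\ge0$ for all $\delta$ and $\Sigma$.*

The proof is in Appendix E. The level bound is the standard one for an average of e-values (Vovk and Wang, 2021). The Bayes factor is bounded and hence not convex in $D$, but the condition on $N\gamma$ keeps the acceptance region inside a set where it is convex.

## 4 Numerical illustrations

The following values come from the formulas above and involve no simulation.

In Theorem 2(b), take $m=1$ and $\alpha=0.05$. Then $h_\alpha\approx5.08$, and the limiting power of P-RAPTT is at most $P(\chi^2_1\ge25.1)<10^{-6}$. A single projection has limiting power $P(|x+h_\alpha C|>1.96)\ge P(|h_\alpha C|>1.96)>0.76$ at the same alternative. For $m=2$ and $\alpha=0.01$, the corresponding bounds are $2\times10^{-8}$ for P-RAPTT and $0.82$ for a single projection.

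Zoh *et al.* (2018) simulate with $N=5000$ and with $(n,m,\eta)$ approximately $(100,43,0.596)$ or $(140,62,0.484)$. The values of $b(t_*)$ are about $1.1\times10^5$ and $9.1\times10^5$. Theorem 3 therefore applies to both designs with $\gamma=20$.

## 5 Conclusion

For Haar projections with $m\le\min(n-3,p-2)$, every rule requiring two or more Bayes factors to exceed a threshold is a biased test, although each Bayes factor alone gives an unbiased one. Theorem 2 shows that permutation calibration is not a general cure.

The alternatives constructed here have nearly singular covariance matrices, with $m$ or $m+1$ dominant factors. Theorem 1 establishes the sign of the effect, and we do not claim that the loss is numerically large when $m$ is near $n/2$ and $k/N$ is small. Theorem 2 keeps $m$ fixed. Whether the permutation tests have reversals when $m$ grows in proportion to $n$ remains open.

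# Appendix

## Appendix A Proof of Lemma 1

We may take $R$ to be a standard normal matrix. Represent the data as
$$\sqrt{n_0}\,D=Ux+hu+\epsilon e_0,\qquad (n-2)S=\sum_{j=1}^{n-2}(Uf_j+\epsilon e_j)(Uf_j+\epsilon e_j)^{\mathrm T},$$
with independent $x\sim N_\ell(\theta,\Psi)$, $f_j\sim N_\ell(0,\Psi)$ and $e_j\sim N_p(0,I)$. Put $A=\sum_jf_jf_j^{\mathrm T}$, which is positive definite almost surely because $\ell\le n-2$.

The arrays $G=U^{\mathrm T}R$ and $g=R^{\mathrm T}u$ are independent and standard normal. Almost surely, as $\epsilon\to0$,
$$t(R)\to(G^{\mathrm T}x+hg)^{\mathrm T}(G^{\mathrm T}AG)^{-1}(G^{\mathrm T}x+hg).\tag{A.1}$$
Write $G=O(G^{\mathrm T}G)^{1/2}$, where $O$ is uniform and independent of $G^{\mathrm T}G\sim W_m(\ell,I)$. With $w=(G^{\mathrm T}G)^{-1/2}g$, the limit is
$$(O^{\mathrm T}x+hw)^{\mathrm T}(O^{\mathrm T}AO)^{-1}(O^{\mathrm T}x+hw).$$

The vector $w$ is spherically symmetric and independent of $O$. By the distribution of Hotelling's statistic, $|w|^2$ is distributed as a ratio of independent $\chi^2_m$ and $\chi^2_{\ell-m+1}$ variables. Hence $(O,w)$ has the law of $(O,O^{\mathrm T}C)$. Applying this to each of the independent projections proves the lemma. ∎

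## Appendix B Proof of Lemma 2

**Part (a).** Write $\|x\|_{\mathcal K}=|Bx|$ with $B$ invertible, and set $w=By/|By|$. This vector has a smooth positive density on the sphere. For $x\notin\mathcal K$, the line $x+\mathbb Ry$ misses $\mathcal K$ if and only if
$$\frac{|w^{\mathrm T}Bx|}{|Bx|}<(1-\|x\|_{\mathcal K}^{-2})^{1/2}.$$
So $V(x)$ is the integral of that density over a band whose axis and half-width depend smoothly on $x$. The probability of a band of half-width $s\in(0,1)$ is less than one and lies between two positive multiples of $s$. All the assertions follow.

**Part (b).** Let $\nu_z$ be the outer unit normal at $z\in\partial\mathcal K$, and let
$$q_z(x)=\frac{(x-z)^{\mathrm T}\nu_z}{|x-z|^\ell}.$$
The point $z$ is visible from $x\notin\mathcal K$ when $q_z(x)>0$, and $q_z(x)\,d\sigma(z)$ is then the element of solid angle. At most one of the two rays of a line through $x$ meets $\mathcal K$. Therefore
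$$1-V(x)=\frac2\omega\int_{\partial\mathcal K}\{q_z(x)\}_+\,d\sigma(z).$$

The function $q_z$ is harmonic away from $z$. On $H_z\setminus\{z\}$ it vanishes and has derivative $|x-z|^{-\ell}$ in the direction $\nu_z$. For smooth $f$ with compact support outside $\mathcal K$, Green's identity on the half-space $\{q_z>0\}$ gives
$$\int(q_z)_+\,\Delta f\,dx=\int_{H_z}f(x)\,|x-z|^{-\ell}\,d\sigma(x).$$
Integrating over $z$ proves (4) for such $f$. It follows that $-\Delta V\ge0$ and that the two sides of (4) define the same measure.

**Part (c).** Take $y$ to be standard normal, and let $\mathcal K_r=\{x:d(x)\le r\}$. Fix $x\in\partial\mathcal K_r$, with unit normal $\nu$. Since $P(|y^{\mathrm T}\nu|\le a)\le a$,
$$E\left[|y^{\mathrm T}\nu|\,\mathbf 1\{x+\mathbb Ry\text{ misses }\mathcal K\}\right]\ge\int_0^{V(x)}\{V(x)-a\}\,da=\tfrac12V(x)^2.\tag{A.2}$$

For fixed $y$, projection along $y$ maps the boundary of a convex body onto its shadow, almost everywhere two-to-one, with Jacobian $|y^{\mathrm T}\nu|/|y|$. The lines parallel to $y$ that meet $\mathcal K_r$ and miss $\mathcal K$ correspond to the difference of the two shadows. Hence
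$$\int_{\partial\mathcal K_r}|y^{\mathrm T}\nu|\,\mathbf 1\{x+\mathbb Ry\text{ misses }\mathcal K\}\,d\sigma=\int_{\partial\mathcal K_r}|y^{\mathrm T}\nu|\,d\sigma-\int_{\partial\mathcal K}|y^{\mathrm T}\nu|\,d\sigma .$$
Taking expectations and using (A.2) gives
$$\int_{\partial\mathcal K_r}V^2\,d\sigma\le2\{\sigma(\partial\mathcal K_r)-\sigma(\partial\mathcal K)\}.$$

By Steiner's formula, the expression in braces is a polynomial in $r$ whose coefficients are positive multiples of intrinsic volumes of $\mathcal K$. These are monotone under inclusion (Schneider, 2014, Chapters 4 and 5). Comparison with the ball of radius $\rho$ bounds the expression, for $r\le2$, by
$$\omega\{(\rho+r)^{\ell-1}-\rho^{\ell-1}\}\le\omega(\ell-1)(\rho+2)^{\ell-2}r .$$
Integration over $0<r<s$, using the coarea formula, completes the proof. ∎

## Appendix C Proof of Theorem 1

**Part (a).** Anderson's (1955) theorem states that if $Z$ is a centered Gaussian vector and $\mathcal C=-\mathcal C$ is convex, then $P(Z+h\delta\in\mathcal C)$ is nonincreasing in $h\ge0$. Given $S$ and the projections, the set of $D$ for which $W=0$ is an intersection of symmetric convex cylinders. This proves the first assertion.

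For the second, the joint law of $S$ and the projections is rotation invariant. So $P(W\ge k\mid D)$ depends only on $|D|$. It is nondecreasing in $|D|$, because each $t(R_i)$ is a nonnegative quadratic form in $D$. Finally, $|D|^2$ is a scaled noncentral chi-squared variable and is stochastically increasing in $h$.

**Part (b).** Let $\ell=m+1$ and write $\Sigma_0=U\Psi U^{\mathrm T}$. Rescale $v$ so that $\sqrt{n_0}\,v=U\theta_0+u$, with $u$ as in (2). Fix $k\ge2$ and set
$$\beta(a)=P\{\mathrm{Bin}(N,a)\ge k\},\qquad\text{so that}\qquad\beta'(a)=k\binom Nk a^{k-1}(1-a)^{N-k}.$$
The limiting statistics in Lemma 1 have no atom at $c$. Thus, as $\epsilon\to0$, $\pi_k(hv,\Sigma_\epsilon)$ converges to
$$Q(h)=E_A\int\beta\{V_h(x)\}\,\varphi(x-h\theta_0)\,dx,$$
where $\varphi$ is the $N_\ell(0,\Psi)$ density. There are finitely many quotas, so it suffices to show that $Q(h)<Q(0)$ for all small $h>0$.

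The function $V_h$ is even. We may therefore replace $\varphi(x-h\theta_0)$ by its average with $\varphi(x+h\theta_0)$, which is within $O(h^2)$ of $\varphi$ in $L^1$. Consequently
$$Q(h)-Q(0)=E_A\{\mathcal G_h(A)-\mathcal L_h(A)\}+O(h^2),\tag{A.3}$$
where the gain and the loss are
$$\mathcal G_h=\int\{\beta(V_h)-\beta(V)\}_+\,\varphi\,dx,\qquad \mathcal L_h=\int\{\beta(V)-\beta(V_h)\}_+\,\varphi\,dx .$$
Put $\lambda_h=h^2\log(1/h)$ for $0<h\le1/2$. The matrix $A$ is fixed in Steps 1 to 4.

*Step 1: the pointwise change.* Since $|C|^2$ is a ratio of independent $\chi^2_\ell$ and $\chi^2_2$ variables,
$$P(|C|>s)=1-(1+s^{-2})^{-\ell/2}\le\frac{\ell}{2s^2}.\tag{A.4}$$
It follows that $E|C|<\infty$ and that, as $s\to\infty$,
$$E(|C|^2;\,|C|\le s)=\ell\log s+O(1),\qquad E(|C|^3;\,|C|\le s)=O(s).\tag{A.5}$$
For $x\notin\mathcal K$, expand $V(x+hC)$ to second order on the event $h|C|\le d(x)/2$. The linear term has mean zero. The remainder and the complementary event each contribute $O(h^2)$. By spherical symmetry,
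$$V_h(x)-V(x)=\tfrac12\Delta V(x)\,\lambda_h+O(h^2),\tag{A.6}$$
with a constant depending on $x$ and $A$.

*Step 2: the loss.* Fatou's lemma, (A.6) and (4) give
$$\liminf_{h\to0}\frac{\mathcal L_h}{\lambda_h}\ge\Lambda(A):=\frac1\omega\int_{\partial\mathcal K}\int_{H_z}\frac{\beta'\{V(x)\}\,\varphi(x)}{|x-z|^\ell}\,d\sigma(x)\,d\sigma(z).$$
We have $\Lambda(A)>0$, because $0<V<1$ outside $\mathcal K$.

If $k=2$, then $\Lambda(A)=\infty$. Indeed, $\|x\|_{\mathcal K}^2=1+\|x-z\|_{\mathcal K}^2$ on $H_z$. By Lemma 2(a), $\beta'\{V(x)\}$ is therefore at least a positive multiple of $|x-z|$ for $x\in H_z$ near $z$. The function $|x-z|^{1-\ell}$ is not integrable near $z$ in dimension $\ell-1$.

*Step 3: a uniform bound on the gain.* By superharmonicity, the mean of $V$ over a sphere about $x$ of radius less than $d(x)$ is at most $V(x)$. Conditioning on $|C|$ gives
$$V_h(x)\le V(x)+E\{V(x+hC);\,h|C|\ge d(x)\}.\tag{A.7}$$
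This also holds trivially on $\mathcal K$. Define
$$T_h(x)=E\{V(x+hC);\,d(x)\le h|C|\le1\}.$$
Then (A.4) and (A.7) give $V_h\le V+T_h+\ell h^2/2$. Since $V_h\le1$,
$$(V_h^2-V^2)_+\le2VT_h+T_h^2+\ell h^2.$$

If $d(x)\le h|C|$, then $d(x+hC)\le2h|C|$. The Cauchy–Schwarz and Minkowski inequalities therefore give, respectively,
$$\int VT_h\,dx\le E\{I(2h|C|);\,h|C|\le1\},$$
$$\Big(\int T_h^2\,dx\Big)^{1/2}\le E\{I(2h|C|)^{1/2};\,h|C|\le1\}.$$
Apply Lemma 2(c), using (A.5) in the first bound and $E|C|<\infty$ in the second. Because $\varphi$ is a bounded density,
$$\int(V_h^2-V^2)_+\,\varphi\,dx\le M(\rho+2)^{\ell-2}\lambda_h.\tag{A.8}$$
Here and below, $M$ denotes a constant that does not depend on $A$ or $h$. For $k\ge2$ we have $\beta'(a)\le Ma$, and hence
$$\mathcal G_h\le M(\rho+2)^{\ell-2}\lambda_h.\tag{A.9}$$

*Step 4: the gain is negligible when $k\ge3$.* In this case $\beta'(a)\le Ma^2$, so
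$$\{\beta(V_h)-\beta(V)\}_+\le MV_h\,(V_h^2-V^2)_+ .$$
Fix $r>0$. On $\{d\le r\}$, (A.4) gives $V_h\le\sup_{d\le2r}V+\ell h^2/(2r^2)$. On $\{d>r\}$, (A.7) gives $V_h-V\le\ell h^2/(2r^2)$, so this region contributes $O(h^2)$ to the gain. By (A.8),
$$\limsup_{h\to0}\frac{\mathcal G_h}{\lambda_h}\le M(\rho+2)^{\ell-2}\sup_{d\le2r}V .$$
The right side tends to zero with $r$, by Lemma 2(a).

*Step 5: averaging over $A$.* Steps 2 and 3 for $k=2$, and Steps 2 and 4 for $k\ge3$, show that
$$\limsup_{h\to0}\frac{\mathcal G_h-\mathcal L_h}{\lambda_h}\le-\Lambda(A).$$
By (A.9), this ratio is at most $M(\rho+2)^{\ell-2}$. That bound is integrable, since $\rho^2\le c\operatorname{tr}A$. The reverse Fatou lemma and (A.3) yield
$$\limsup_{h\to0}\frac{Q(h)-Q(0)}{h^2\log(1/h)}\le-E\Lambda(A)<0,$$
where the value $-\infty$ is allowed. This proves (b).

**Part (c).** Take $\Psi=I$ and $\theta_0=0$. Fix $h$ such that $Q(h)<Q(0)$ for all $k\ge2$, noting that $Q$ does not depend on $p$. Let the columns of $(U,u)$ be the normalized indicators of disjoint sets $\mathcal I_1,\dots,\mathcal I_{m+2}$, each of size $\lfloor p/(m+2)\rfloor$.

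Let $R$ be $\sqrt m$ times a sparse projection before normalization, with blocks $\mathcal B_1,\dots,\mathcal B_m$. Given the blocks, the entries of $(U,u)^{\mathrm T}R$ are independent centered normal variables with variances $m|\mathcal I_i\cap\mathcal B_j|/|\mathcal I_i|$. The intersection sizes are hypergeometric, so these variances tend to one in probability as $p\to\infty$. Thus $(U,u)^{\mathrm T}R$ converges in total variation to a standard normal matrix.

We can therefore couple all $N$ such matrices with independent standard normal ones, so that they agree outside an event of probability $\tau_p\to0$. Where they agree, (A.1) holds. For $\delta=hu/\sqrt{n_0}$ this gives
$$\limsup_{\epsilon\to0}|\pi_k(\delta,\Sigma_\epsilon)-Q(h)|\le\tau_p,$$
and the same bound holds with $h=0$. Choosing $p$ large and then $\epsilon$ small proves (c). ∎

## Appendix D Proof of Theorem 2

We first let $n\to\infty$ with $N$ and $J$ fixed. Encode the observed labels and the relabelings by unit vectors $a_0,\dots,a_J$ with entries $\pm n^{-1/2}$. We may take the relabelings to be independent, because the probability that two labelings coincide up to sign tends to zero. Then $E(a_j^{\mathrm T}a_{j'})^2=1/(n-1)$ for $j\ne j'$.

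Apart from a common mean, the data matrix is
$$Z=FU^{\mathrm T}+ha_0u^{\mathrm T}+\epsilon_n\mathcal E,$$
with $F$ and $\mathcal E$ standard normal. Take the $R_i$ to be standard normal, and define $G_i$ and $g_i$ as in Appendix A. Both $|\epsilon_nR_i^{\mathrm T}\mathcal E^{\mathrm T}a_j|^2$ and $\|\epsilon_n\mathcal ER_i\|_F^2/n$ have mean $mp_n\epsilon_n^2\to0$. Hence
$$R_i^{\mathrm T}Z^{\mathrm T}a_j=G_i^{\mathrm T}F^{\mathrm T}a_j+h\mathbf 1\{j=0\}g_i+o_P(1),$$
and the projected pooled covariance is $G_i^{\mathrm T}G_i+o_P(1)$ for each labeling.

The vectors $F^{\mathrm T}a_j$ converge jointly in distribution to independent standard normal vectors $x_0,\dots,x_J$. By the polar decomposition in Appendix A, the Hotelling statistics $(n-2)t(R_i)$ converge jointly to
$$|O_i^{\mathrm T}(x_0+hC_i)|^2\quad(j=0),\qquad |O_i^{\mathrm T}x_j|^2\quad(j\ge1).\tag{A.10}$$

We also use the following fact. For $h>0$, the density of $hC$ is radial and strictly decreasing. So the probability that $x+hC$ lies in a given centered ball is continuous and strictly decreasing in $|x|$. The same holds for mixtures of such probabilities.

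**Part (a).** Let $c_0$ and $r_\alpha^2$ be the upper $\alpha$ quantiles of $\chi^2_m$ and $\chi^2_{m+1}$, so that $r_\alpha^2>c_0$. In (3), let $\mathcal K$ be the ball of radius $\sqrt{c_0}$. Then $V$ is radial and increases strictly from 0 to 1 outside $\mathcal K$. Thus $1-V$ is a mixture of indicators of centered balls. For $h>0$, it follows that $V_h$ is positive, continuous and strictly increasing in $|x|$.

By (A.10), the vote counts converge jointly in distribution. As $N\to\infty$, the limiting vote fractions tend almost surely to $V_h(x_0),V(x_1),\dots,V(x_J)$. A tie with $V_h(x_0)$ has probability zero, except when $h=0$ and $x_0\in\mathcal K$. In that case the count is zero and the test accepts for every $N$.

As $J\to\infty$, the permutation p-value tends to $P\{V(x_1)\ge V_h(x_0)\mid x_0\}$. Writing $q$ for the value of $V$ at radius $r_\alpha$, we obtain
$$\Pi(h)=P\{V_h(x_0)>q\},\qquad \Pi(0)=P(|x_0|>r_\alpha)=\alpha .$$

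For radial $f$, the right side of (4) is a positive multiple of $\int_0^\infty f(\sqrt{c_0+s^2})\,s^{-2}\,ds$. Changing variables shows that $-\Delta V(x)$ is a positive multiple of $|x|^{2-\ell}(|x|^2-c_0)^{-3/2}$. By (A.6), $V_h<q$ at radius $r_\alpha$ for all small $h>0$. By continuity and monotonicity, $V_h<q$ on a ball of larger radius. Hence $\Pi(h)<\alpha$.

**Part (b).** Here the $O_i$ are orthogonal matrices. Let $\psi(y)=P(\chi^2_m>|y|^2)$. In the limit (A.10), the average p-value of relabeling $j$ is $\psi(x_j)$. These variables are uniform and independent of the observed statistic, so ties have probability zero. As $N\to\infty$, the observed average tends to $\psi_h(x_0)$, where $\psi_h(x)=E\psi(x+hC)$. This function is strictly decreasing in $|x|$. Therefore
$$\Pi(h)=P\{\psi_h(x_0)\le\alpha\},\qquad\Pi(0)=\alpha .$$

The vector $C$ is now multivariate Cauchy, so for $h>0$,
$$\psi_h(x)=\frac{\Gamma\{(m+1)/2\}}{\pi^{(m+1)/2}}\int\frac{h\,\psi(y)\,dy}{(h^2+|x-y|^2)^{(m+1)/2}} .$$
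With $\zeta\sim N_m(0,I)$, Fubini's theorem gives
$$\int\psi\,dy=\frac{\pi^{m/2}\,E|\zeta|^m}{\Gamma(m/2+1)},\qquad\frac{\int|y|^2\psi\,dy}{\int\psi\,dy}=\frac m{m+2}\,\frac{E|\zeta|^{m+2}}{E|\zeta|^m}=\frac{2m^2}{m+2},$$
where $E|\zeta|^m=2^{m/2}\Gamma(m)/\Gamma(m/2)$.

Apply Jensen's inequality to the convex function $s\mapsto(h^2+s)^{-(m+1)/2}$, under the centered density proportional to $\psi$. This yields
$$\psi_h(x)\ge K_mh\left(h^2+|x|^2+\frac{2m^2}{m+2}\right)^{-(m+1)/2}.$$
At $h=h_\alpha$ we have $K_mh=\alpha\{(m+1)h^2\}^{(m+1)/2}$. So $\psi_h(x)\le\alpha$ forces $|x|^2\ge mh^2-2m^2/(m+2)$, which proves (5). ∎

## Appendix E Proof of Theorem 3

Under the null hypothesis, $t(R)$ has density proportional to $t^{m/2-1}(1+t)^{-(n-1)/2}$. The function $b$ in (1) is the ratio of the density of $(1+\eta)t(R)$ to this density. Thus $E\,b\{t(R)\}=1$, and Markov's inequality gives the level bound.

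Let $B(s)=b(s^2)$ and $t=s^2$. For $s>0$,
$$\frac{B'(s)}{B(s)}=\frac{(n-1)\eta s}{(1+t)(1+\eta+t)},\qquad\frac{B''(s)}{B'(s)}=\frac{1+\eta+3t(t_*-t)}{s(1+t)(1+\eta+t)} .$$
So $B$ is increasing and convex on $[0,\sqrt{t_*}]$.

Given $S$ and the projections, each $\sqrt{t(R_i)}$ is a seminorm in $D$. The function $\sum_ib\{t(R_i)\}$ is therefore even and convex on the symmetric convex set $\{D:\max_it(R_i)\le t_*\}$. The acceptance region lies in this set, because acceptance implies $b\{t(R_i)\}\le N\gamma\le b(t_*)$ for every $i$. Hence the acceptance region is symmetric and convex, and Anderson's theorem, as stated in Appendix C, completes the proof. ∎
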